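# Minimax Rates for Locally Private Training of Norm-Bounded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that knows a graph may wish to train a graph neural network (GNN) on node data that it sees only under local differential privacy (LDP). We determine the worst-case excess empirical risk of this task up to constant factors. Suppose that there are $n$ training nodes, features lie in the Euclidean unit ball, the privacy budget is $\epsilon\le1$, and the first layer averages at least $D$ users. Suppose also that losses are computed by networks of path norm at most $\Lambda$ with smooth activations such as tanh. For finite model classes, under explicit polynomial bounds on the problem size and on the overlap of receptive fields, the minimax excess risk is

$$\Theta\left(\frac{\Lambda}{\ln n}\,\ln\Big(1+\frac1\epsilon\min\Big\{1,\sqrt{\frac{\ln n}{D}}\Big\}\Big)\right).$$

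The constants depend on neither the feature dimension nor the depth. The upper bound uses one task-independent message per user, from which the server can estimate every polynomial of the features without bias. The lower bound holds for fully interactive protocols, even when they only choose between two one-neuron models. For ReLU networks of fixed depth, the bounds match up to a factor polylogarithmic in the inverse rate.

## 1 Introduction

The operator of a social platform usually knows who is connected to whom, but may not be trusted with the attributes of its users. Sajadmanesh and Gatica-Perez [1] introduced locally private GNNs for this setting. In their method, each user randomizes her data once and the server removes the bias of the reports. A multi-hop averaging layer, KProp, then suppresses the noise before any nonlinearity is applied.

**Problem and motivation.** The error bound in [1] concerns the first linear aggregation. It scales as $1/(\epsilon\sqrt D)$ for a neighborhood of size $D$, and it does not improve as the graph grows. This leaves the main question about training open. Can a server with enough users find a nearly optimal nonlinear GNN? If so, how do the number of users, the neighborhood size and the privacy budget trade off, and does interaction help?

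**Challenges.** In ordinary LDP learning, a user evaluates her own loss or gradient and then randomizes it. The loss of a GNN at one node depends on many users, so nobody can evaluate it. The server has to undo the noise through all the nonlinear layers. Replacing each activation by a polynomial gives a degree that is exponential in the depth, and generic deconvolution suffers from the feature dimension.

**Contributions.** For the norm-bounded problems specified in Definition 2.1, we show that the answer is governed by

$$r(D)=\frac{\ln(1+E)}{\ln n},\qquad E=\frac1\epsilon\min\Big\{1,\sqrt{\frac{\ln n}{D}}\Big\}.\tag{1}$$

If node $v$ averages at least $D_v$ users, the minimax excess risk has the order of $\Lambda$ times the mean of $r(D_v)$ (Corollary 4.2). The two extreme regimes are as follows.

| Guaranteed aggregation size | Minimax excess risk |
|---|---|
| $D\le\ln n$ | $\Theta\big(\Lambda\ln(1+1/\epsilon)/\ln n\big)$ |
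| $D\ge \epsilon^{-2}\ln n$ | $\Theta\big(\Lambda/(\epsilon\sqrt{D\ln n})\big)$ |

Thus consistent training is possible even without an averaging layer, but the worst case needs exponentially many users in the inverse error. Enlarging neighborhoods, as KProp does, gives a polynomial gain. Interaction improves the worst-case rate by at most a constant.

The protocol combines an encoder that is unbiased for all polynomials at once with a polynomial approximation of the network as a whole. The analysis rests on a bound, free of the dimension, on the variance of the resulting estimate.

**Paper organization.** Section 2 defines the problem. Section 3 presents the protocol and Section 4 the lower bound. Section 5 discusses related work and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

**Problem definition.** Each node $u$ of a public graph is a user with a private feature vector $x_u\in\mathbb R^d$, where $\|x_u\|\le1$. Features in a cube can be rescaled to satisfy this. Each of the $n$ training nodes $v\in V_L$ also has a private label $y_v\in\mathcal Y$, where $|\mathcal Y|\ge2$. Given a finite set $\Theta$ of models, the server wants to minimize

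$$\mathcal L(\theta)=\frac1n\sum_{v\in V_L}\ell_{\theta,v,y_v}(x).$$

The *excess risk* of a protocol with output $\hat\theta$ is the supremum, over all data, of $\mathbb E\mathcal L(\hat\theta)-\min_\theta\mathcal L(\theta)$.

Norms of vectors and tensors are Euclidean, and $\langle\cdot,\cdot\rangle$ is bilinear, including on complex vectors.

**Graph neural networks.** We unroll the computation of each loss into a circuit. A *probe of spread $D\ge1$* is a linear form with real coefficients

$$h(x)=\sum_u\langle a_u,x_u\rangle,\qquad \sum_u\|a_u\|\le1,\qquad\sum_u\|a_u\|^2\le\frac1D.$$

A unit projection of the mean of $D$ feature vectors has spread $D$. A multi-hop average with weights $\alpha_u\ge0$ summing to one has spread $1/\sum_u\alpha_u^2$. Reading one user's features directly has spread 1.

A *network* is an acyclic circuit whose inputs are probes and whose gates compute $g=\sigma(b+\sum_iw_ig_i)$. Each activation must have a representation

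$$\sigma'(t)=\int\cos(\omega t+\varphi)\,d\nu(\omega,\varphi)\tag{2}$$

with $\omega\ge0$ and $\nu$ a finite positive measure, whose mass we call $\kappa(\sigma)$. The identity, sine and arctangent have $\kappa=1$. So does tanh, because

$$\tanh'(t)=\int_0^\infty\cos(\omega t)\,\frac{\omega\,d\omega}{\sinh(\pi\omega/2)}.\tag{3}$$

The *path norm* (compare [2]) is defined by $\Lambda(h)=1$ for probes and

$$\Lambda(g)=\kappa(\sigma)\sum_i|w_i|\Lambda(g_i).$$

For a tanh GNN with mean aggregation, it is at most the largest Euclidean row norm of the first weight matrix times the product of the largest $\ell_1$ row norms of the others.

A $C^2$ function on a compact interval extends to a function with finite $\kappa$. Hence cross-entropy of bounded logits is covered, at the cost of a factor that depends on the logit bound and on $|\mathcal Y|$. ReLU is treated in Corollary 3.5.

**Definition 2.1.** Fix $\gamma\in(0,1)$ and let $0<\epsilon\le1$. A problem is *admissible* with parameters $\Lambda$ and $(D_v)_{v\in V_L}$ if the following hold.

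1. Each $\ell_{\theta,v,y}$ is a network on at most $n$ probes of spread $D_v$. Its path norm is at most $\Lambda$, and so is its absolute value when all probes vanish.
2. For each $\theta$, each user's features enter the losses of at most $R\ge1$ training nodes, where $R\ln(2|\Theta|)\le n^{1-\gamma}$.
3. The numbers $D_v$, $|\mathcal Y|$ and $1/\epsilon$ are at most $n^{\gamma/20}$.

For a $K$-hop GNN on a graph of maximum degree $\Delta$, we may take $R=(\Delta+1)^K$. For weights of fixed precision, $\ln|\Theta|$ is proportional to the number of parameters. We write

$$\bar r=\frac1n\sum_{v\in V_L}r(D_v).$$

Throughout, $n$ is sufficiently large in terms of $\gamma$, and the positive constants $C,c,c_0,c_1$ depend at most on $\gamma$.

**Local differential privacy.** In a *fully interactive* protocol, the server repeatedly selects a user, who sends a message based on her own data, her private coins and the transcript so far. The protocol is $\epsilon$-LDP if changing one user's data changes the probability of any set of transcripts by a factor of at most $e^\epsilon$ [3, 4].

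## 3 Proposed Method

The server replaces each loss by a polynomial of degree $k$ and estimates that polynomial without bias. A larger $k$ gives a better approximation and a larger variance. We show that the approximation error is $O(\Lambda/k)$, and that the variance is affordable up to $k\asymp1/r(D)$.

### 3.1 Collection of node features

The encoder hides a feature vector in the phase of one component of a random complex vector. Put $q=\tanh(\epsilon/8)$.

> **Algorithm 1: Phase encoder.** The input is $x\in\mathbb R^d$ with $\|x\|\le1$.
>
> 1. Draw $W$ uniformly from the unit sphere of $\mathbb C^d$. If $x=0$, return $W$.
> 2. Write $W=w\hat x+W_\perp$, where $\hat x=x/\|x\|$ and $w=\langle\hat x,W\rangle$.
> 3. With $s=q\|x\|$, draw an angle $\varphi$ whose density relative to the uniform law is $\dfrac{1-s^2}{1-2s\cos\varphi+s^2}$.
> 4. Return $|w|e^{i\varphi}\hat x+W_\perp$.

Let $\mu_j$ be the $j$-th absolute moment of one coordinate of a uniform point on this sphere. The server rectifies the report $W_u$ by setting $Z_u=\xi_uW_u$. The scalars $\xi_u$ are independent and have modulus $3/(q\mu_1)$. Their phase has density

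$$1+2\sum_{j\ge1}\frac{\mu_1^j}{3^j\mu_j}\cos j\varphi\tag{4}$$

relative to the uniform law. This is nonnegative because $\mu_j\ge\mu_1^j$.

**Proposition 3.1.** *Algorithm 1 is $(\epsilon/2)$-LDP. Every polynomial $P$ in the features of all users satisfies $\mathbb EP(Z)=P(x)$. Every probe of spread $D$ satisfies*

$$\Pr\big[|h(Z)-h(x)|>t\big]\le4\exp(-c\,t^2\epsilon^2D).\tag{5}$$

Averaging over the server's own coins gives the unbiased estimate

$$\widehat P=\mathbb E\big[P(Z)\mid (W_u)_u\big].\tag{6}$$

Explicitly, one evaluates $P$ at the reports and divides each monomial by $\prod_uq^{j_u}\mu_{j_u}$, where $j_u$ is its degree in the features of $u$.

### 3.2 Approximation of the network

We need a polynomial that is accurate at the true probe values and grows slowly at nearby complex values. For now, regard the probes as free variables.

**Proposition 3.2.** *Let $f$ be a network on $M$ probes, with path norm at most $\Lambda$ and $|f(0)|\le\Lambda$. For every integer $k\ge0$ there is a complex polynomial $p$ of degree at most $k$ such that, for all $h\in[-1,1]^M$ and $z\in\mathbb C^M$,*

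$$|p(h)-f(h)|\le\frac{6\Lambda}{k+1},\qquad|p(h+z)|\le6\Lambda(k+1)(1+3\|z\|_\infty)^k.\tag{7}$$

The construction represents each gate $g$ by two points of the upper half-plane, one near $g$ and one near $-g$. Each activation becomes a holomorphic map of such pairs, which magnifies errors by a factor of at most $\kappa(\sigma)$. We pass to a polynomial only at the output, so no further loss accumulates with depth.

**Proposition 3.3.** *Let $f$ be a loss at node $v$ of an admissible problem. Let $k=\lfloor c_0/r(D_v)\rfloor$ with $c_0$ sufficiently small, and let $P(x)=p(h(x))$ with $p$ as above. Then, for all data,*

$$\mathbb E|\widehat P|^2\le C\Lambda^2n^{\gamma/10}.$$

*If $D_v\ge\ln n$, the same bound holds for $\mathbb E|P(Z)|^2$.*

### 3.3 Learning with private labels

Each training node sends a label $y_v'$ by randomized response, in which the true label is $e^{\epsilon/2}$ times as likely as each other label. Then

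$$\hat y_{v,y}=\frac{(e^{\epsilon/2}+|\mathcal Y|-1)\mathbf 1[y_v'=y]-1}{e^{\epsilon/2}-1}$$

has mean $\mathbf 1[y_v=y]$, and $\sum_y|\hat y_{v,y}|\le6|\mathcal Y|/\epsilon$.

> **Algorithm 2: Locally private training.**
>
> 1. Every user sends $W_u$, and every training node also sends $y'_v$.
> 2. For each $\theta,v,y$, form the polynomial $P$ of Proposition 3.3. Let $\hat\ell_{\theta,v,y}$ be $\operatorname{Re}\widehat P$, clipped to $[-\Lambda n^{\gamma/5},\Lambda n^{\gamma/5}]$.
> 3. Return a minimizer of $\widehat{\mathcal L}(\theta)=\frac1n\sum_v\sum_y\hat y_{v,y}\,\hat\ell_{\theta,v,y}$.

**Theorem 3.4.** *Algorithm 2 is $\epsilon$-LDP. On every admissible problem, its excess risk is at most $C\Lambda\bar r$.*

**Corollary 3.5.** *Allow also ReLU gates, counted with $\kappa=1$ in the path norm, with at most $L\ge1$ of them on any path. Under the other conditions of Definition 2.1, the same reports suffice for excess risk $C\Lambda\bar r\,(2+\ln\lceil L/\bar r\rceil)^L$.*

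Users need to know neither the graph nor the model class. If $D_v\ge\ln n$, the server may use $P(Z)$ in place of $\widehat P$. For tanh networks, this takes one forward pass with power series truncated at degree $k$. We make no efficiency claim for (6) at smaller spread, or for the minimization in step 3.

## 4 Optimality

Theorem 3.4 is tight already for one graph convolution on scalar features.

**Theorem 4.1.** *Let $n^{-\gamma/20}\le\epsilon\le1$. Consider any graph whose $n$ training nodes have pairwise disjoint neighborhoods, of sizes $D_v\in[600\ln n,\,n^{\gamma/20}]$. Let $h_v$ be the mean of the first feature over the neighborhood of $v$. There are public one-neuron predictors*

$$f_v=\alpha_v\tanh(\omega_vh_v+b_v)+b'_v,$$

*whose coefficients depend on $v$ only through $D_v$, with the following property. The problem with $\Theta=\mathcal Y=\{\pm1\}$ and $\ell_{\theta,v,y}=-y\theta f_v$ is admissible, and every fully interactive $\epsilon$-LDP protocol has excess risk at least $c\Lambda\bar r$ on it.*

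*The lower bound also holds with ReLU in place of tanh, and with the logistic loss $\ln(1+e^{-y\theta f_v})$.*

By greedy selection, every $D$-regular graph with at least $nD^2$ nodes contains $n$ nodes with disjoint neighborhoods. Combining the two theorems gives our main result.

**Corollary 4.2.** *Fix $n,d,\epsilon,\mathcal Y,\Lambda$ and $(D_v)$ subject to condition 3 of Definition 2.1. Over admissible problems, the worst-case optimal excess risk of $\epsilon$-LDP protocols is $\Theta(\Lambda\bar r)$, with constants depending only on $\gamma$. This holds both for fully interactive and for one-message protocols.*

Here $D_v$ is a guaranteed spread. For $D_v<600\ln n$, the hard problem uses a neighborhood of logarithmic size. Problems whose entire receptive fields are smaller may be easier.

**The price of relational data.** If one user held each whole neighborhood in Theorem 4.1, she could privatize $f_v$ directly, giving excess risk $O(\Lambda/(\epsilon\sqrt n))$. For neighborhoods of size $\Theta(\ln n)$ and constant $\epsilon$, splitting the same data among the neighbors raises this to $\Theta(\Lambda/\ln n)$.

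**The value of averaging.** A network is Lipschitz in its probes for a weighted $\ell_1$ norm of total weight at most $\Lambda$. By (5), simply evaluating it at $\operatorname{Re}Z$ therefore has bias $O(\Lambda/(\epsilon\sqrt D))$. This is the principle behind [1]. For $D\ge\epsilon^{-2}\ln n$, the best possible worst-case improvement on that bound is a factor of order $\sqrt{\ln n}$.

## 5 Related Work

**Locally private GNNs.** Work following [1] has addressed private links [5], personalized budgets [6] and adversarial attacks [7]. We know of no published minimax rate for training nonlinear GNNs on private node data.

**Learning under local privacy.** Duchi, Jordan and Wainwright [4] developed minimax theory for samples held by single users, including unbiased randomizers on spheres. Polynomial approximation was used for non-interactive learning in [8, 9]. Dagan and Feldman [10] proved exponential lower bounds in that model, for problems that become easy with interaction. Amorino and Gloter [11] study estimation when the components of a sample are privatized separately.

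**Debiasing and functional estimation.** Complex noise as a debiasing device goes back at least to Stefanski [12]. Unbiased estimates of nonlinear functions under additive privacy noise appear in [13, 14]. Pairing a polynomial estimator with moment-matching priors is the method of [15, 16], which obtain logarithmic rates for sums of a univariate function. Our analysis of the priors by generating functions follows work on population recovery [17]. The reduction from interactive protocols to randomized response is due to Kairouz, Oh and Viswanath [18].

**Polynomial approximation of networks.** Layerwise constructions such as [19, 20] deteriorate with depth. Condition (2) is a Barron-type condition, and a classical sufficient condition for operator Lipschitz continuity [21]. Our disc calculus is a form of Julia's inequality; see [22] for the two-variable theory. Approximating a whole formula at once to avoid a loss per layer is an idea from quantum formula evaluation [23]. The variance bound uses color coding [24] and the standard iteration of the little Grothendieck inequality.

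## 6 Conclusion

We determined the minimax excess empirical risk of locally private training for admissible GNN problems. The rate improves polynomially with the aggregation size and only logarithmically with the number of training nodes. One task-independent report per user attains it.

The result concerns worst-case data and statistical accuracy, and it does not show that the protocol is practical at present graph sizes. It remains open to remove the extra factor for ReLU, to treat receptive fields that cover the whole graph, and to identify the distributional assumptions that restore polynomial rates.

## A Deferred Theoretical Arguments

### A.1 Proposition 3.1

*Proof.* Let $G$ be a standard complex Gaussian vector in $\mathbb C^d$. Its direction is uniform and independent of its length, so $\mu_j=\Gamma(1+j/2)/\mathbb E\|G\|^j$. Jensen's inequality and the bound $j!\le2^j\Gamma(1+j/2)^2$ give

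$$\mu_1\ge\frac{3}{4\sqrt d},\qquad\mu_{2j}\le\frac{j!}{d^j},\qquad\mu_{2j}\le2^j\mu_j^2.\tag{8}$$

*Privacy.* Under the uniform law, the phase of $w$ is uniform and independent of $(|w|,W_\perp)$. The density of the report relative to the uniform law is therefore the function in step 3 of Algorithm 1. It lies between $\frac{1-q}{1+q}=e^{-\epsilon/4}$ and $e^{\epsilon/4}$. This proves privacy, and shows that the density is at most 2.

*Unbiasedness.* Let $g$ be a homogeneous polynomial of degree $j$ on $\mathbb C^d$, and let $W$ now denote the report. Multiplying $W_\perp$ by an independent uniform phase preserves the law of $W$. Averaging over that phase removes every term of $g(W)$ that involves $W_\perp$. The Poisson kernel in step 3 has $\mathbb Ee^{ij\varphi}=s^j$, so

$$\mathbb Eg(W)=\mu_js^jg(\hat x)=q^j\mu_j\,g(x).$$

The first and last expressions also agree when $x=0$. By (4), $\mathbb E\xi^j=1/(q^j\mu_j)$, and hence $\mathbb Eg(\xi W)=g(x)$. Linearity and independence across users give the claim for every $P$.

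*Tails.* For real $a$, (8) and the density bound give

$$\mathbb E|\langle a,Z_u\rangle|^{2j}\le2\,j!\,(4\|a\|/q)^{2j}.$$

The real and imaginary parts of $\langle a_u,Z_u-x_u\rangle$ are thus centered and subgaussian, with variance proxy $C\|a_u\|^2/\epsilon^2$. Summing over independent users gives (5). ∎

### A.2 Proposition 3.2

*Proof.* Let $\mathbb H$ be the open upper half-plane. For $t\in\mathbb R$ and $\eta>0$, put

$$B(t,\eta)=\{z\in\mathbb H:|z-t|^2\le\eta\operatorname{Im}z\}.$$

This is the disc of diameter $\eta$ tangent to the real axis at $t$, with the point of tangency removed. We use three rules.

- **(a)** Suppose $z_i\in B(t_i,\eta_i)$, $b$ is real, and the $a_i\ge0$ are not all zero. Then $b+\sum a_iz_i\in B(b+\sum a_it_i,\sum a_i\eta_i)$.
- **(b)** If $z\in B(t,\eta)$ and $t\ne0$, then $-1/z\in B(-1/t,\eta/t^2)$.
- **(c)** If $z\in B(t,\eta)$ and $\cos t\ne0$, then $\tan z\in B(\tan t,\eta/\cos^2t)$.

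Rule (a) is addition of discs, and it extends to integrals. Rule (b) follows by substitution. For (c), write $z=t+a+iy$ and note that

$$\cos^2t\cdot\frac{|\tan z-\tan t|^2}{\operatorname{Im}\tan z}=\frac{\sin^2a+\sinh^2y}{\sinh y\cosh y}\le\frac{a^2}{y}+y.$$

*Step 1: Lifting an activation.* A *lift* of a nonconstant activation $\sigma$ is a holomorphic map $S_\sigma:\mathbb H^2\to\mathbb H$ such that

$$S_\sigma\big(B(t,\eta)\times B(-t,\eta)\big)\subseteq B\big(\sigma(t),\kappa(\sigma)\eta\big)\quad\text{for all }t,\eta.\tag{9}$$

For the sine, take

$$S(z,z')=\frac{-2}{\tan\frac{z+\pi}2+\tan\frac{z'}2}.$$

By (a) and (c), the denominator lies in $B(-2/\sin t,\,2\eta/\sin^2t)$. By (b), $S(z,z')\in B(\sin t,\eta)$. The case $\sin t=0$ follows by continuity in $t$.

For an activation of the form (2), take

$$S_\sigma(z,z')=\sigma(0)+\int\frac{S(\omega z+\varphi,\ \omega z'-\varphi)-\sin\varphi}{\omega}\,d\nu.$$

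At $\omega=0$, define the integrand to be $\frac{1+\cos\varphi}2z+\frac{1-\cos\varphi}2z'$. On $B(t,\eta)\times B(-t,\eta)$, the integrand lies in

$$B\Big(\int_0^t\cos(\omega s+\varphi)\,ds,\ \eta\Big).$$

Taking $t=0$ shows that it is locally bounded on $\mathbb H^2$, uniformly in $(\omega,\varphi)$. Hence $S_\sigma$ is holomorphic, and (a) gives (9). The function $-\sigma$ has a representation of the same mass, so it also has a lift.

For computation, tanh has the closed-form lift

$$\frac{z\tan\sqrt{zz'}}{\sqrt{zz'}}=\sum_{j\ge0}\frac{-2}{z'-\pi^2(j+\frac12)^2/z}.$$

Rules (a) and (b) place its value in $B(\tanh t,\eta\tanh(t)/t)\subseteq B(\tanh t,\eta)$.

*Step 2: Lifting the network.* Absorb gates of path norm zero into biases. If the output is such a gate, the claim is trivial. Give each remaining gate $g=\sigma(b+\sum_i w_ig_i)$ two values,

$$g^\pm=S_{\pm\sigma}(t^+,t^-),\qquad t^\pm=\pm b+\sum_{i:w_i\ne0}|w_i|\,g_i^{\pm\operatorname{sign}w_i}.$$

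The output $f^+$ is a holomorphic map from $\mathbb H^{2M}$ to $\mathbb H$. By induction on the gates,

$$h_i^\pm\in B(\pm h_i,\eta)\text{ for all }i\quad\Longrightarrow\quad f^+\in B(f(h),\Lambda\eta).\tag{10}$$

*Step 3: The polynomial.* Substitute

$$h_j^\pm=\pm(2\zeta-\zeta^2)h_j+3i(1-\zeta),\qquad j=1,\dots,M,$$

and expand the output as $F_h(\zeta)=\sum_{j\ge0}F_j(h)\zeta^j$. Each input differs from $3i$ by an expression that is affine in $h$ and divisible by $\zeta$. Therefore $F_j$ is a polynomial of degree at most $j$. Define

$$p=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)F_j.$$

Since $3i\in B(0,3)$, (10) gives $\operatorname{Im}F_0\le3\Lambda$ and $|F_0|\le4\Lambda$.

*Step 4: Growth.* Let $h\in[-1,1]^M$, $|\zeta|<1$ and $s=1-\zeta$. The inputs equal $\pm(1-s^2)h_j+3is$. Their imaginary parts are at least

$$(3-2|\operatorname{Im}s|)\operatorname{Re}s\ge1-|\zeta|.$$

Replacing $h$ by $h+z$ moves each input by at most $3|\zeta|\|z\|_\infty$. Hence $F_{h+z}$ maps the disc of radius $1/(1+3\|z\|_\infty)$ into $\mathbb H$. Carathéodory's coefficient inequality gives

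$$|F_j(h+z)|\le2\operatorname{Im}F_0\,(1+3\|z\|_\infty)^j\qquad(j\ge1).$$

Summing proves the second bound in (7).

*Step 5: Accuracy.* Fix $h\in[-1,1]^M$. By the Herglotz representation, there is a positive measure $\lambda$ on the unit circle with

$$F_h(\zeta)=F_0+2i\int\frac{u\zeta}{1-u\zeta}\,d\lambda(u),\qquad\operatorname{Im}F_h(\zeta)=\int\frac{1-|\zeta|^2}{|1-u\zeta|^2}\,d\lambda(u).$$

For real $s\in(0,1)$, the inputs lie in $B(\pm h_j,\,3s+s^3/3)$. By (10), $\operatorname{Im}F_h(1-s)\le\Lambda(3s+s^3/3)$, and $F_h(1-s)\to f(h)$ as $s\downarrow0$. Fatou's lemma gives

$$\int|1-u|^{-2}\,d\lambda\le\tfrac32\Lambda.$$

For $\zeta\in[0,1]$ we have $|1-u\zeta|\ge|1-u|/2$. Dominated convergence therefore gives $f(h)=F_0+2i\int\frac u{1-u}\,d\lambda$. Finally,

$$\frac u{1-u}-\sum_{j=1}^k\Big(1-\frac j{k+1}\Big)u^j=\frac{u(1-u^{k+1})}{(k+1)(1-u)^2}.$$

Integrating against $2i\,d\lambda$ proves the first bound in (7). ∎

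### A.3 Proposition 3.3

*Proof.* Write $D=D_v$. The case $k=0$ is immediate, so let $k\ge1$. From (1),

$$1/r(D)\le2\max\{\ln n,\sqrt{D\ln n}\}\le2n^{\gamma/40}\ln n.\tag{11}$$

**Case $D\ge\ln n$.** Let $X=\|h(Z)-h(x)\|_\infty$. There are at most $n$ probes, so (5) gives a constant $C_1\ge1$ with

$$\Pr[X>sC_1E]\le4n^{-s^2}\qquad(s\ge1).$$

For small enough $c_0$ and all $s\ge1$, Bernoulli's inequality gives

$$(1+3sC_1E)^{2k}\le(1+E)^{6sC_1k}\le n^{s\gamma/40}.$$

Splitting the range of $X$ at the integer multiples of $C_1E$, we obtain $\mathbb E(1+3X)^{2k}\le Cn^{\gamma/40}$. By (7) and (11),

$$\mathbb E|P(Z)|^2\le C\Lambda^2(k+1)^2n^{\gamma/40}\le C\Lambda^2n^{\gamma/10}.$$

Jensen's inequality transfers the bound to $\widehat P$.

**Case $D<\ln n$.** Here $E=1/\epsilon$, so it suffices to prove

$$\mathbb E|\widehat P|^2\le C\Lambda^2(C/\epsilon)^{2k}.\tag{12}$$

*Step 1: Reduction to Taylor coefficients.* Consider one user, with feature $x$. For a symmetric tensor $T$ of order $j$, Wick's formula gives $\mathbb E|\langle T,G^{\otimes j}\rangle|^2=j!\|T\|^2$. The corresponding moment on the sphere is thus $\mu_{2j}\|T\|^2$.

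The estimate (6) of $\langle T,z^{\otimes j}\rangle$ is $\langle T,W^{\otimes j}\rangle/(q^j\mu_j)$. By (8) and the density bound, its $L^2$ norm is at most $(2/q)^j\|T\|$.

Contraction with $x$ does not increase tensor norms. By the binomial theorem, the estimate of $\langle T,(z-x)^{\otimes j}\rangle$ therefore has $L^2$ norm at most $(3/q)^j\|T\|$. It has mean zero when $j\ge1$. So for $g(z)=\sum_j\langle T_j,(z-x)^{\otimes j}\rangle$,

$$\mathbb E|\hat g|^2\le|T_0|^2+\Big(\sum_{j\ge1}(3/q)^j\|T_j\|\Big)^2\le\sum_{j\ge0}(18/q^2)^j\|T_j\|^2.$$

This says that $g\mapsto\hat g$ is a contraction between Hilbert spaces. A tensor product of such contractions is again a contraction. Expand

$$P(x+z)=\sum_{\mathbf j}\Big\langle T_{\mathbf j},\bigotimes_uz_u^{\otimes j_u}\Big\rangle,$$

where $T_{\mathbf j}$ is symmetric in the slots of each user. We conclude that

$$\mathbb E|\widehat P|^2\le(18/q^2)^k\sum_{\mathbf j}\|T_{\mathbf j}\|^2.\tag{13}$$

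*Step 2: Coloring the users.* Give each user an independent uniform color in $\{1,\dots,k\}$, and let $z^{(a)}$ collect the variables of color $a$. For $\mathbf m=(m_1,\dots,m_k)$, write the part of $P(x+z)$ that has degree $m_a$ in each $z^{(a)}$ as

$$\Big\langle T^{\mathbf m},\bigotimes_a(z^{(a)})^{\otimes m_a}\Big\rangle,$$

where $T^{\mathbf m}$ is symmetric within each color. There are at most $\binom{2k}k\le4^k$ such patterns $\mathbf m$.

The support of $\mathbf j$ contains at most $k$ users. They receive distinct colors with probability at least $k!/k^k\ge e^{-k}$. In that event $T_{\mathbf j}$ is a block of some $T^{\mathbf m}$, as one sees by setting the variables of all other users to zero. Different $\mathbf j$ give disjoint blocks. Hence

$$\sum_{\mathbf j}\|T_{\mathbf j}\|^2\le(4e)^k\max\|T^{\mathbf m}\|^2,\tag{14}$$

where the maximum is over colorings and patterns.

*Step 3: Bounding one pattern.* Write probe $i$ as $\sum_a\rho_{ia}\langle w_{ia},z^{(a)}\rangle$, with real unit vectors $w_{ia}$ and $\rho_{ia}\ge0$. The definition of a probe gives $\sum_a\rho_{ia}\le1$. By (7), the polynomial

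$$(t_{ia})\longmapsto p\Big(h(x)+\big(\textstyle\sum_a\rho_{ia}t_{ia}\big)_i\Big)$$

is bounded on the unit polydisc by $A=6\Lambda(k+1)4^k$. Averaging over one phase per color shows that its part of multidegree $\mathbf m$ has the same bound.

Polarizing within color $a$ costs a factor of at most $m_a^{m_a}/m_a!\le e^{m_a}$. We obtain an $l$-linear form $Q$, with $l=\sum_am_a\le k$, that is bounded by $e^kA$ on products of $\ell_\infty$ unit balls. If its slots have colors $a_1,\dots,a_l$, then

$$T^{\mathbf m}=\sum_{i_1,\dots,i_l}Q(e_{i_1},\dots,e_{i_l})\;w_{i_1a_1}\otimes\dots\otimes w_{i_la_l}.$$

The little Grothendieck inequality [25] states that, for a real positive semidefinite matrix $H$ and real unit vectors $w_i$,

$$\sum_{i,j}H_{ij}\langle w_i,w_j\rangle\le\frac\pi2\max_{s_i=\pm1}\sum_{i,j}H_{ij}s_is_j.$$

Take $H$ to be the real part of the Hermitian Gram matrix of tensors $b_i$. This gives

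$$\Big\|\sum_ib_i\otimes w_i\Big\|\le\sqrt{\pi/2}\,\max_{s_i=\pm1}\Big\|\sum_is_ib_i\Big\|.$$

Applying this once per slot yields $\|T^{\mathbf m}\|\le(\pi/2)^{k/2}e^kA$. Together with (13) and (14), this proves (12). ∎

### A.4 Theorem 3.4

*Proof.* Privacy follows by composing two $(\epsilon/2)$-LDP reports.

Put $\tau=\Lambda n^{\gamma/5}$. Clipping changes the mean of $\operatorname{Re}\widehat P$ by at most $\mathbb E|\widehat P|^2/\tau\le C\Lambda n^{-\gamma/10}$. Label reports are independent of feature reports. Since $k+1\ge c_0/r(D_v)$, Propositions 3.1 and 3.2 give, for every $\theta$,

$$|\mathbb E\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\frac6{c_0}\Lambda\bar r+C\Lambda n^{-\gamma/10}.$$

For fixed $\theta$, the terms $X_v=\sum_y\hat y_{v,y}\hat\ell_{\theta,v,y}$ are bounded by $A=6|\mathcal Y|\tau/\epsilon$. They are functions of independent reports, each of which enters at most $R$ terms. In this situation Finner's inequality [26] states that

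$$\mathbb E\prod_ve^{tX_v}\le\prod_v\big(\mathbb Ee^{RtX_v}\big)^{1/R}.$$

By Hoeffding's lemma, $\sum_v(X_v-\mathbb EX_v)$ is then subgaussian with variance proxy $nRA^2$. Therefore

$$\mathbb E\max_\theta|\widehat{\mathcal L}(\theta)-\mathbb E\widehat{\mathcal L}(\theta)|\le A\sqrt{\frac{2R\ln(2|\Theta|)}n}\le C\Lambda n^{-\gamma/5}.$$

By (11), both negative powers of $n$ are $O(\bar r)$. The excess risk is at most $2\,\mathbb E\max_\theta|\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|$, which completes the proof. ∎

### A.5 Corollary 3.5

*Proof.* Let $m=\lceil L/\bar r\rceil\ge L$. Consider a ReLU gate whose argument has path norm $\Lambda_g$. If the argument keeps one sign on the cube of probe values, replace the gate by the identity or by zero.

Otherwise the argument lies in $[-2\Lambda_g,2\Lambda_g]$. With $T=3\Lambda_g$, we have on $[-T,T]$

$$\max(t,0)=\frac t2+\frac T4-\frac{2T}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(j\pi t/T)}{j^2}.$$

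Keep the terms with $j\le m$. The resulting activation has error at most $\Lambda_g/m$ on $[-T,T]$, and has $\kappa\le2+\ln m$.

By induction, a gate $g$ changes by at most $l\Lambda(g)/m$ if every path ending at $g$ contains at most $l$ ReLU gates. The induction also keeps each modified argument inside its interval $[-T,T]$, because $m\ge L$. Every loss therefore changes by at most $\Lambda\bar r$. The new problem is admissible with parameter $\Lambda(2+\ln m)^L$, and Theorem 3.4 applies. ∎

### A.6 Theorem 4.1

*Proof.* Fix all labels to $+1$. Users in the neighborhoods of training nodes have features $x_u=s_ue_1$ with $s_u\in\{\pm1\}$. All other features are fixed.

*Step 1: Removing interaction.* We recall the argument of [18]. Each message depends on only one user's data, so the density of a transcript $t$ factors as $\prod_uq_u(s_u,t)$. For almost every possible $t$, privacy forces the ratio $q_u(1,t)/q_u(-1,t)$ into $[e^{-\epsilon},e^\epsilon]$. With $\rho=\tanh(\epsilon/2)$, we can thus write

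$$q_u(s,t)=\sum_{s'=\pm1}\frac{1+\rho ss'}2\,q_u'(s',t),\qquad q'_u\ge0.$$

Multiply over $u$ and integrate over $t$. The product randomized response matrix is stochastic and invertible, so $\prod_uq'_u(s'_u,t)$ integrates to one for every $s'$. The transcript can therefore be simulated from independent randomized responses $s'_u$ with means $\rho s_u$. We may assume that these are all the server sees.

*Step 2: Two priors.* For $k\ge1$, let

$$g(u)=\mathbb E\big(\mathrm{Bin}(2k,u)/k-1\big)_+.$$

This is the Bernstein polynomial of degree $2k$ of the convex, 2-Lipschitz function $(2u-1)_+$. On $[0,1]$ it satisfies

$$(2u-1)_+\le g(u)\le\min\{1,(4u)^k\},\qquad|g'(u)|\le2.\tag{15}$$

The upper bound uses $\Pr[\mathrm{Bin}(2k,u)\ge k]\le\binom{2k}ku^k$.

Define a real even sequence $(\psi_j)_{|j|\le2k}$ by

$$\hat\psi(\varphi)=\sum_j\psi_je^{ij\varphi}=g\big(\sin^2(\varphi/2)\big).$$

Then $\hat\psi(0)=0$, $\hat\psi(\pi)=1$, $\hat\psi(\varphi)\ge(-\cos\varphi)_+$ and $|\hat\psi'|\le1$. Parseval's identity and Cauchy–Schwarz give

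$$1\le\|\psi\|_1\le1+\pi/\sqrt3<3.$$

Normalize the positive and negative parts of $\psi$ to probability laws $\pi_+$ and $\pi_-$. Then $\pi_+-\pi_-=2\psi/\|\psi\|_1$.

Consider a neighborhood of size $D$, and an integer $m\ge1$ with $4km\le D$. Under hypothesis $\pm$, draw $J\sim\pi_\pm$. Give the sign $+1$ to a uniformly random set of $S=m(J+2k)$ neighbors, and $-1$ to the rest. Do this independently in all neighborhoods.

*Step 3: The reports are nearly indistinguishable.* By exchangeability, the number $S'$ of positive reports in a neighborhood is a sufficient statistic. For real $\vartheta$, define $A>0$ and $\varphi$ by

$$\cos(\vartheta/2)+i\rho\sin(\vartheta/2)=Ae^{i\varphi/2}.$$

Then

$$\mathbb E[e^{i\vartheta S'}\mid S]=e^{i\vartheta D/2}A^De^{i\varphi(S-D/2)}.$$

With $u=\sin^2(\varphi/2)$, we have $A^{-2}=1+(\rho^{-2}-1)u\ge1+u/\epsilon^2$. By (15) and Bernoulli's inequality, the characteristic functions of $S'$ under the two hypotheses differ by at most

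$$2A^D|\hat\psi(m\varphi)|\le2\left(\frac{4m^2u}{(1+u/\epsilon^2)^{D/(2k)}}\right)^k\le2\left(\frac{8km^2\epsilon^2}D\right)^k.$$

By Fourier inversion, the total variation distance in this neighborhood is at most

$$(D+1)\left(\frac{8km^2\epsilon^2}D\right)^k.\tag{16}$$

*Step 4: Choice of parameters.* Here $E^2=\ln n/(\epsilon^2D)$. Put

$$t=\max\{1,\ln(1+E)\},\qquad k=\Big\lceil\frac{2\ln n}t\Big\rceil,\qquad m=\Big\lfloor\frac{Dr(D)}{12}\Big\rfloor.$$

Since $t\le\ln n$, we have $k\le3\ln n/t$, and hence $4km\le D$. Also $Dr(D)\ge\frac12\sqrt{D/\ln n}\ge12$. This gives $m\ge1$ and $m/D\ge r(D)/24$. Moreover,

$$\frac{8km^2\epsilon^2}D\le\frac{\ln^2(1+E)}{6tE^2}\le e^{-t}.$$

For $t=1$, the last step uses $\ln(1+E)\le E$. For $t>1$, it uses $t\le E$ and $e^t=1+E\le2E$.

Thus (16) is at most $(D+1)/n^2$. Summing over the $n$ neighborhoods, the two laws of all the reports have total variation distance $o(1)$.

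*Step 5: One neuron separates the priors.* Let $Q(b)=\sum_j\psi_j\tanh(j+b)$. Then $Q(0)=0$ and $|Q''|\le3$. By (3),

$$Q'(0)=\int_0^\infty\frac{\hat\psi(\omega)\,\omega\,d\omega}{\sinh(\pi\omega/2)}\ge\int_0^\infty\frac{(-\cos\omega)_+\,\omega\,d\omega}{\sinh(\pi\omega/2)}=:c_1>0.$$

For $b=c_1/3$ we get $Q(b)\ge c_1^2/6$. The means of $\tanh(J+b)$ under $\pi_+$ and $\pi_-$ therefore differ by at least an absolute constant. Let $a$ be their midpoint and set

$$f_v=\frac{\Lambda m}D\big(\tanh(J+b)-a\big),\qquad J=\frac{D(1+h_v)}{2m}-2k.$$

This neuron has path norm $\Lambda/2$ and satisfies $|f_v|\le\Lambda$. The problem is thus admissible with $R=1$. Under hypothesis $\pm$, we have $\pm\mathbb Ef_v\ge c\Lambda r(D_v)$.

The $f_v$ are independent under either hypothesis. By Hoeffding's inequality and (11), with probability $1-o(1)$,

$$\pm\frac1n\sum_vf_v\ge\frac c2\Lambda\bar r.$$

On this event, choosing $\theta=\mp1$ costs at least $c\Lambda\bar r$. If the hypothesis is uniformly random, Step 4 shows that every protocol makes this choice with probability at least $1/2-o(1)$. This proves the lower bound.

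*Variants.* Since $\ln(1+e^t)-\ln(1+e^{-t})=t$, the logistic loss gives exactly half the gap between the two models. For ReLU, the identity

$$|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\varphi}{1-\cos\varphi}\,d\varphi$$

gives

$$-\sum_j\psi_j\max(j,0)=\frac1{4\pi}\int_{-\pi}^\pi\frac{\hat\psi(\varphi)}{1-\cos\varphi}\,d\varphi\ge c.$$

We may therefore replace $\tanh(J+b)$ by $-\max(J,0)$. The bound $|f_v|\le\Lambda$ still holds for $|h_v|\le1$, and the rest of the argument is unchanged. ∎

### A.7 Corollary 4.2

*Proof.* Theorem 3.4 gives the upper bound with one message per user.

For the lower bound, put $D_v'=\lceil\max\{D_v,600\ln n\}\rceil$. A probe of spread $D'_v$ also has spread $D_v$. Concavity of the logarithm gives $r(D'_v)\ge c\,r(D_v)$. Apply Theorem 4.1 to disjoint stars with degrees $D'_v$, using a slightly larger $\gamma$ to absorb the rounding. Give any additional labels zero loss. The resulting problem is admissible for the original parameters, and every fully interactive $\epsilon$-LDP protocol has excess risk at least $c\Lambda\bar r$ on it. ∎
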